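# Coupled Tucker Fusion of Hyperspectral and Multispectral Images under Arbitrary Illumination Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor-based recovery guarantees for fusing hyperspectral and multispectral images from different dates assume that the change between the dates has low rank. A change of illumination need not: one slanted shadow edge gives it full spatial rank. In this paper, we ask whether a scene of multilinear rank $(K,K,L)$, $L\ge3$, is still determined when every multispectral pixel is multiplied by its own unknown gain and the spectra undergo an unknown linear transformation. The gains have no structure and may depend on the scene. We first show that recovery is impossible above an explicit rank $K^\star$, which is always at least 73% of the shorter image side. We then give an algebraic algorithm for lower ranks and determine exactly when it succeeds. Our main result is that $K^\star$ is the true threshold, up to $O(\sqrt{K\log K})$, for every separable blur with a positive kernel of fixed length that covers the decimation interval.

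## I. Introduction

Hyperspectral super-resolution estimates a high resolution image (HRI) from two measurements. The hyperspectral image (HSI) has many bands and few pixels, and the multispectral image (MSI) has many pixels and few bands.

Coupled tensor models provide exact recovery guarantees for this problem. Such guarantees are known for the canonical polyadic [2], Tucker [3] and block term [4] decompositions. They were recently extended to endmember variability within the scene [5] and to unregistered images [6].

When the two images come from different dates, however, the scene changes between them. Spatially uniform spectral changes were modeled in [7], without a recovery theorem. Borsoi et al. [1] then represented the change by an additive tensor of low multilinear rank and proved two such theorems. One requires the spatial ranks of the scene and the change to sum to at most the side of the HSI. The other requires them to be equal and at most half the side of the MSI. Later guarantees use block term [8] or polyadic [9] models, again with an additive low-rank change.

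Illumination is among the causes of change that motivate [1]. It is commonly modeled by scaling each pixel [10], and the resulting difference between the dates depends on the scene and can have full spatial rank. This raises a question that, to our knowledge, has not been studied: *can a Tucker scene be recovered if nothing at all is assumed about the change of illumination?*

The closest mathematical results come from other fields. In blind gain calibration [11], the optimal sample size is known when the signals lie in a known generic subspace [12]. The directions of points in a known linear family are studied in matroid rigidity [13]. In our problem the spatial subspaces are unknown. Unknown subspaces do occur in projective reconstruction [14], [15], whose points and cameras correspond to our rows and columns. Those theorems assume independent generic cameras and enough points to determine the whole multiview variety. Here the cameras are linearly dependent, and the number of points is what we must determine.

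In this paper, we answer the question for scenes with $M_1\times M_2$ pixels and decimation factor $d$. Up to a lower order term in $K$, recovery is possible exactly when

$$(L-2)K^2+(M_1+M_2)K\le\Big(L-1+\frac{L}{d^2}\Big)M_1M_2 .$$

Neither the gains nor the spectral response need to be known. Necessity follows by counting dimensions. For sufficiency, we degenerate the scene to a block diagonal one, in the spirit of the induction in [16]. This reduces the problem to linear ones, which we solve by symmetry. We then pass from local to global uniqueness.

## II. Tensors – background

### A. Notation and definitions

The *pixels* $x_{ij}$ of an $m_1\times m_2\times L$ tensor $\mathcal X$ are its mode-3 fibers. Its *rows*, *columns* and *bands* are the slices obtained by fixing the first, second and third index. We write $\mathcal X_{I,J}$ for the subimage with rows $I$ and columns $J$, and $\mathsf R(\mathcal X)$ for the span of the rows. The mode-$k$ product is $\times_k$ and the mode-$k$ matricization is $X_{(k)}$. The operator $\operatorname{tSVD}_K$ returns the $K$ leading left singular vectors.

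**Definition 1.** For an $m_1\times m_2$ matrix $T$, the tensor $T\odot\mathcal X$ has pixels $t_{ij}x_{ij}$. The space of all such tensors is $\Lambda(\mathcal X)$. We use the same notation for any list of pixels.

### B. Tucker tensors and generic points

For $K\le\min(m_1,m_2)$, let $\mathsf V(m_1,m_2,K)$ be the set of complex $m_1\times m_2\times L$ tensors whose first two matricizations have rank at most $K$. This is an irreducible variety of dimension $(L-2)K^2+(m_1+m_2)K$ (see, e.g., [17]). Call $\mathcal X$ *regular* if both ranks equal $K$, and let $\mathsf U_k$ be the column space of $X_{(k)}$. Regular points are smooth, with tangent space

$$\mathsf T_{\mathcal X}=\{\mathcal X\times_1F_1+\mathcal X\times_2F_2+\mathcal H\},\tag{1}$$

where $F_1,F_2$ are arbitrary square matrices and $\mathcal H\in\mathsf U_1\otimes\mathsf U_2\otimes\mathbb C^L$.

Let $\Bbbk\subset\mathbb C$ be a countable algebraically closed field containing the entries of the blur matrices. A point of an irreducible variety is *generic* if it lies on no proper subvariety defined over $\Bbbk$. We use three standard facts.

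**(G1)** Let $\mathcal X\in\mathsf V$ be generic. Every subimage with at least $K$ rows and columns is generic in its own variety. In particular, every $K\times K$ subimage has algebraically independent entries. Any $K$ rows form a basis of $\mathsf R(\mathcal X)$. The coordinates of the other rows in this basis are algebraically independent over the field generated by $\Bbbk$ and the basis rows.

**(G2)** All generic points satisfy the same polynomial equations over $\Bbbk$. Hence ranks computed at a generic point are unchanged by permutations of rows and columns that preserve the problem.

**(G3)** Let $\phi$ be a morphism defined over $\Bbbk$ on an irreducible variety, and let $x$ be generic. Every component of the fiber through $x$ has dimension $\dim\ker d\phi_x$, and generic points are Zariski dense in this fiber.

The density in (G3) holds because each of the countably many proper subvarieties over $\Bbbk$ meets the fiber in smaller dimension.

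## III. Proposed model and its indeterminacies

### A. The imaging model

The HRI $\mathcal Z\in\mathbb R^{M_1\times M_2\times L_h}$ has multilinear rank $(K,K,L)$, with $L\ge3$:

$$\mathcal Z=\mathcal X\times_3B_3,\qquad \mathcal X=\mathcal G\times_1B_1\times_2B_2 .$$

The core and factors follow a joint absolutely continuous distribution. Thus $\mathcal X$ is almost surely a generic point of $\mathsf V=\mathsf V(M_1,M_2,K)$.

Let $M_k=dN_k$ with $d\ge2$. The noiseless HSI is

$$\mathcal Y_h=\mathscr P(\mathcal Z):=\mathcal Z\times_1P_1\times_2P_2,\qquad P_k\in\mathbb R^{N_k\times M_k}.\tag{2}$$

The blur has length $q\ge d$ and offset $0\le o\le q-d$. By this we mean that row $n$ of $P_k$ is nonzero exactly at those of the positions

$$(n-1)d-o+1,\ \dots,\ (n-1)d-o+q$$

that lie in $\{1,\dots,M_k\}$. The nonzero values are known but arbitrary. Box averages and truncated Gaussian kernels are examples. Note that $P_k$ has no zero column.

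On the second date the scene is $S\odot(\mathcal Z\times_3\Gamma)$. The matrix $S$ holds the illumination gains, and $\Gamma$ describes atmospheric or seasonal changes of the spectra. If $P_3$ is the spectral response of the sensor and $A=P_3\Gamma\in\mathbb R^{L_m\times L_h}$, the noiseless MSI is

$$\mathcal Y_m=S\odot(\mathcal Z\times_3A).\tag{3}$$

Both $S$ and $A$ are unknown. We call the change *admissible* if $S$ has positive entries and $AB_3$ has rank $L$. In particular, $L\le L_m$.

The variability tensor of [1] is $\Psi=S\odot(\mathcal Z\times_3\Gamma)-\mathcal Z$. Take a square image with $\Gamma=\mathrm{Id}$, and let $s_{ij}=1/2$ for $j\le i$ and $s_{ij}=1$ otherwise. Each band of $\Psi$ is then triangular with nonzero diagonal. Both spatial ranks are full, so neither recovery theorem of [1] applies. Conversely, (3) does not describe the insertion of new objects, so the two models are complementary.

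### B. The fusion problem and a counting bound

**Definition 2.** A *solution* is a triple $(\mathcal Z',S',A')$ that reproduces (2)–(3), where $\mathcal Z'$ has multilinear rank at most $(K,K,L)$. The scene is *recoverable* if, for every admissible change, every solution has $\mathcal Z'=\mathcal Z$.

The change may therefore be chosen after the scene. Put

$$\gamma(\kappa_1,\kappa_2)=(L-2)\kappa_1\kappa_2+\kappa_1+\kappa_2,\qquad \theta=L-1+L/d^2,$$

and let $K^\star$ be the largest real $k\le\min(M_1,M_2)$ with $\gamma(k/M_1,k/M_2)\le\theta$. The function $\gamma$ is symmetric and increasing, and

$$\gamma(1/2,1)=(L+1)/2\le L-1.\tag{4}$$

**Theorem 1.**

*a) Suppose that $\mathcal X$ has no zero pixel and that the $L$ bands of $\mathscr P(\mathcal X)$ are linearly independent. Then every solution has $\mathcal Z'=\mathcal X'\times_3B_3$, where*

$$\mathcal X'=T\odot(\mathcal X\times_3C)\in\mathsf V,\qquad\mathscr P(\mathcal X')=\mathscr P(\mathcal X),\tag{5}$$

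*for an invertible $C$ and a matrix $T$ with no zero entry.*

*b) If $K>K^\star$, then almost surely every admissible change admits infinitely many different HRIs as solutions. This holds even if $A$ is known and $S'$ must be positive.*

*Proof of a).* The pixels of $\mathcal Y_h$ span the column space of $B_3$. They are linear combinations of the pixels of $\mathcal Z'$, whose span has dimension at most $L$. So $\mathcal Z'=\mathcal X'\times_3B_3$ with $\mathcal X'\in\mathsf V$ and $\mathscr P(\mathcal X')=\mathscr P(\mathcal X)$.

By (3), $s_{ij}AB_3x_{ij}=s'_{ij}A'B_3x'_{ij}$. The vectors on the left are nonzero and span a space of dimension $L$. Hence $s'_{ij}\ne0$ and $AB_3=A'B_3C$ for an invertible $C$. Take $t_{ij}=s_{ij}/s'_{ij}$.

*Proof of b).* Map a real point of $\mathsf V$ near $\mathcal X$ to its image under $\mathscr P$ together with the lines spanned by its pixels. The target has dimension $LN_1N_2+(L-1)M_1M_2=\theta M_1M_2$, which is less than $\dim\mathsf V$. The map has constant rank near a generic point, so its fiber through $\mathcal X$ has positive dimension. Nearby points of this fiber are $T\odot\mathcal X$ with $T$ positive. Each gives a solution with $s'_{ij}=s_{ij}/t_{ij}$. ∎

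Rescaling whole rows and columns preserves multilinear rank. The MSI alone therefore never determines $\mathcal X$ up to a spectral transformation, however small $K$ is.

## IV. An algebraic algorithm

If $K<N_1$, the HSI reveals $N_1-K$ linear equations that every mode-1 fiber of the HRI satisfies. Algorithm 1 uses them to calibrate each column of the MSI by the linear method of [11]. One gain per column remains, and the second mode removes it. The last step is the reconstruction from known subspaces that also ends the CT-STAR algorithm of [1].

> **Algorithm 1: Algebraic fusion with unknown illumination**
>
> **Input:** $\mathcal Y_h$, $\mathcal Y_m$, $P_1$, $P_2$, $K$.
>
> 1. For $k=1,2$, let the rows of $O_k$ be a basis of the left nullspace of $Y_{h(k)}$.
> 2. For each column $j$, find a nonzero $g_j$ with $O_1P_1\operatorname{diag}(g_j)[\mathcal Y_m]_{:,j,:}=0$.
> 3. Set $\widetilde{\mathcal Y}=[g_1,\dots,g_{M_2}]\odot\mathcal Y_m$, $U_1=\operatorname{tSVD}_K(\widetilde Y_{(1)})$ and $\widetilde U_2=\operatorname{tSVD}_K(\widetilde Y_{(2)})$.
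> 4. Find a nonzero $h$ with $O_2P_2\operatorname{diag}(h)\widetilde U_2=0$, and set $U_2=\operatorname{diag}(h)\widetilde U_2$.
> 5. Return $\mathcal Y_h\times_1U_1(P_1U_1)^\dagger\times_2U_2(P_2U_2)^\dagger$.
>
> Report failure if a solution space in step 2 or 4 is not one-dimensional.

The subspaces used for calibration contain $\ker P_k$. They are thus not generic, and the theorem of [12] does not apply. We use the following lemma instead, here and in Section V. It is a form of the partition formulas of Lovász [18], and is close to [13]. Appendix A gives a direct proof.

**Lemma 1.** *Let $\mathsf E\subseteq(\mathbb C^r)^n$ be a subspace on which no pixel vanishes identically, and let $\mathsf E_I$ be its projection onto the pixels in $I$. For $x\in\mathsf E$, put $\overline{\mathsf E}=\mathsf E+\Lambda(x)$. The vectors $t\in\mathbb C^n$ with $t\odot\overline{\mathsf E}\subseteq\overline{\mathsf E}$ are those that are constant on the parts of some partition $\pi$. For $x$ outside a proper subvariety of $\mathsf E$, we have $\bigoplus_{I\in\pi}\mathsf E_I\subseteq\overline{\mathsf E}$ and*

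$$\dim(\mathsf E\cap\Lambda(x))=|\pi|-\Big(\sum_{I\in\pi}\dim\mathsf E_I-\dim\mathsf E\Big)\le|\pi|.\tag{6}$$

**Theorem 2.** *Let $L\le K<\min(N_1,N_2)$. Suppose that each $P_k$ has full row rank and that its columns can be split into at most $L$ linearly independent sets. Almost surely, Algorithm 1 returns $\mathcal Z$ for every admissible change if*

$$L(N_1-K)\ge M_1-1\quad\text{and}\quad K(N_2-K)\ge M_2-1,\tag{7}$$

*and reports failure otherwise.*

*Proof.* Let $P\in\mathbb R^{N\times M}$ be either blur matrix, and suppose that $L\le r\le K$ and $r(N-K)\ge M-1$. Let $\mathsf D\supset\ker P$ be a generic subspace of dimension $M-N+K$. Let $\mathsf E$ consist of the $M\times r$ matrices with columns in $\mathsf D$, with their rows viewed as pixels. We first show that (6) equals one.

Write $P_I$ for the columns of $P$ in $I$. The vectors in the row space of $P$ that are supported in $I$ form a space of dimension $\nu(I)=N-\operatorname{rank}P_{I^c}$. Since $\mathsf D^\perp$ is generic of codimension $K$ in that row space, $\dim\mathsf D_I=|I|-(\nu(I)-K)_+$. So (6) equals

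$$|\pi|-r(N-K)+r\sum_{I\in\pi}(\nu(I)-K)_+ .\tag{8}$$

Suppose that exactly $b$ parts have $\nu(I)>K$. If $b=0$, then (8) is at most $M-r(N-K)\le1$.

If $b\ge1$, let $R$ be the complement of the union of these parts. Then $|\pi|\le b+|R|$, and the values $\nu(I)$ of these parts sum to at most $N-\operatorname{rank}P_R$. The splitting hypothesis gives $|R|\le r\operatorname{rank}P_R$. Hence (8) is at most $b-rK(b-1)\le1$.

Thus, for a generic $W\in\mathsf E$, only constant vectors $t$ satisfy $\operatorname{diag}(t)W\in\mathsf E$. Since $r\le K$, the columns of $W$ extend to a basis of a complement of $\ker P$ in $\mathsf D$. Such a pair is therefore realized by some choice of the Tucker parameters, both as

$$(\mathsf D,W)=(\operatorname{span}B_1+\ker P_1,\ [\mathcal X]_{:,j,:}),\quad r=L,$$

and as

$$(\mathsf D,W)=(\operatorname{span}B_2+\ker P_2,\ B_2),\quad r=K.$$

By semicontinuity, the conclusion holds for almost all parameters.

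Almost surely, $P_kB_k$ has rank $K$ and spans the column space of $Y_{h(k)}$. Then $\ker O_kP_k=\operatorname{span}B_k+\ker P_k$. As $AB_3$ is injective, step 2 forces $[g_j]_is_{ij}$ to equal a nonzero number $\rho_j$ independent of $i$. Hence $U_1$ and $\widetilde U_2$ span the column spaces of $B_1$ and $\operatorname{diag}(\rho)B_2$.

Step 4 likewise forces $h_j\rho_j$ to be constant, so $U_2$ spans the column space of $B_2$. Therefore $U_k(P_kU_k)^\dagger P_kB_k=B_k$, and step 5 returns $\mathcal Z$.

Finally, the systems in steps 2 and 4 have rank at most $L(N_1-K)$ and $K(N_2-K)$. If (7) fails, one of them has nullity at least two. ∎

The hypotheses on $P_k$ hold, for instance, if $L\ge d$ and the columns in each residue class modulo $d$ are independent. Algorithm 1 still needs $K<N_k$ and roughly $L>d$. We next show that neither restriction is inherent in the problem.

## V. An optimization-based formulation

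For $\lambda>0$, consider

$$\min_{\mathcal Z',S',A'}\ \|\mathcal Y_h-\mathscr P(\mathcal Z')\|_F^2+\lambda\|\mathcal Y_m-S'\odot(\mathcal Z'\times_3A')\|_F^2,\tag{9}$$

where $\mathcal Z'$ has multilinear rank at most $(K,K,L)$. Without noise, the global minimizers are the solutions of Definition 2.

### A. Two auxiliary results

**Lemma 2.** *Let $\mathcal X\in\mathsf V(m_1,m_2,K)$ be generic, with $K\ge2$, and let $i\ne i'$. If $y\in\mathsf R(\mathcal X)$ satisfies $y_j\in\operatorname{span}(x_{ij},x_{i'j})$ for all $j$, then $y$ is a linear combination of rows $i$ and $i'$. The same holds for columns.*

*Proof.* Expand $y$ in a basis of $K$ rows that includes $i$ and $i'$, with coefficients $\alpha_r$. Keeping three bands, we get $\sum_{r\ne i,i'}\alpha_r\det[x_{ij},x_{i'j},x_{rj}]=0$ for every $j$.

On any $K$ columns the pixel entries involved are algebraically independent, by (G1). Specializing $x_{ij}$ and $x_{i'j}$ to the first two unit vectors makes the $K\times(K-2)$ matrix of this system arbitrary. It therefore has full column rank, and these $\alpha_r$ vanish. ∎

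For a regular $\mathcal X$ and a pair of matrices $Q=(Q_1,Q_2)$, define

$$\mathsf F_Q(\mathcal X)=\{T:\ T\odot\mathcal X\in\mathsf T_{\mathcal X},\ \ (T\odot\mathcal X)\times_1Q_1\times_2Q_2=0\}.$$

These are the gain perturbations that preserve the ranks and the HSI to first order. If $d$ divides both sides of the image, we tile it by $d\times d$ *cells*. We write $\mathsf F(\mathcal X)$ when $Q$ computes the sum over each cell.

The main estimate, proved in Appendix B, says that below the counting bound this space is much smaller than the number of pixels.

**Lemma 3.** *There is $c_0=c_0(L,d)>0$ with the following property. Let $K\ge2d$, let $m_1,m_2\in[K,3K]$ be multiples of $d$, and suppose that $\gamma(K/m_1,K/m_2)\le\theta$. Then a generic $\mathcal X\in\mathsf V(m_1,m_2,K)$ has $\dim\mathsf F(\mathcal X)\le c_0K\log K$.*

### B. Exact recovery

**Theorem 3.** *For $L\ge3$ and $q\ge d\ge2$ there is a constant $c=c(L,d,q)$ such that the following holds for all image sizes and all blurs as in Section III-A. If*

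$$K\ge c\quad\text{and}\quad K+c\sqrt{K\log K}\le K^\star,\tag{10}$$

*then $\mathcal Z$ is almost surely recoverable. That is, for every admissible change, every global minimizer of (9) on noiseless data has $\mathcal Z'=\mathcal Z$.*

*Proof.* We find a subimage that is nearly determined by its own data. The rows outside it then force $T$ in (5) to have rank one, and the HSI forces $T$ to be constant. Throughout, $c$ is taken large enough in terms of $L,d,q$.

**Step 1: Choice of a subimage.** Let $a$ be the least positive integer with $a^2>c_0K\log K$. Put $e=ad$ and $\mu=c\sqrt{K\log K}$. Let $m_k$ be the least multiple of $d$ that is at least $\min(M_k-\mu,2K)$. Then $K\le m_k\le3K$, and

$$q\le a,\qquad e<K,\qquad M_k-m_k>3e+L^2+d.\tag{11}$$

Moreover, $\gamma(K/m_1,K/m_2)\le\theta$. If some $m_k\ge2K$, this follows from (4). Otherwise it follows from

$$\frac K{m_k}\le\frac K{M_k-\mu}\le\frac{K+\mu}{M_k}\le\frac{K^\star}{M_k}.$$

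Let $I$ be the interval of $m_1+e$ rows that begins with the support of the first untruncated row of $P_1$. It contains the supports of $m_1/d$ consecutive rows of $P_1$, starting with that one. Let $Q_1$ be these rows restricted to $I$. Define $J$ and $Q_2$ in the same way for the columns.

**Step 2: We have $\dim\mathsf F_Q(\mathcal X_{I,J})\le2e$.** The dimension of $\mathsf F_Q$ is upper semicontinuous jointly in $Q$ and the regular tensor, and a generic tensor minimizes it. The minimum is unchanged if rows or columns of $Q_k$ are rescaled, since column scalings can be absorbed into the tensor.

Multiply row $u$ of $Q_k$ by $\tau^{-u}$ and its $v$-th group of $d$ columns by $\tau^v$. As $\tau\to0$, only group $u$ survives in row $u$. A further column scaling makes the surviving entries equal to one. The limit $Q^0$ sums over the cells of the upper left $m_1\times m_2$ block, which we call the *main block*. It thus suffices to find one regular $\mathcal X^*$ with $\dim\mathsf F_{Q^0}(\mathcal X^*)\le2e$.

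Fill the main block with a generic $\mathcal X^0\in\mathsf V(m_1,m_2,K)$. For $r=1,\dots,e$, append the sum of rows $1$ and $r+1$. Then append $e$ columns in the same way. The result $\mathcal X^*$ is regular. Let $T\in\mathsf F_{Q^0}(\mathcal X^*)$.

Suppose row $i'$ was appended as the sum of rows $1$ and $i$. Applying this relation to (1) shows that the row with pixels

$$(t_{i'j}-t_{1j})x^*_{1j}+(t_{i'j}-t_{ij})x^*_{ij}$$

lies in $\mathsf R(\mathcal X^*)$. An element of this space is determined by its first $m_2$ pixels, so Lemma 2 makes it a combination of rows $1$ and $i$. The pixels $x^*_{1j}$ and $x^*_{ij}$ are independent for every $j$. Hence rows $1$, $i$ and $i'$ of $T$ differ by constants. The same argument applies to columns.

In particular, $t_{ij}=\alpha_i+\beta_j$ on the first $a$ rows of cells. Consider a $d\times d$ array of cells there. Index the unknowns as $\alpha_{u,r}$ and $\beta_{v,r}$, by cell and position within the cell. The vanishing of the cell sums of $T\odot\mathcal X^0$ is a linear system in these unknowns. Since $K\ge d^2$, fact (G1) lets us bound its rank from below by specializing the pixels freely. With entries $0$ and $\pm1$, the first three bands of cell $(u,v)$ can be made to give

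$$\alpha_{u,v}=\alpha_{u,1},\qquad\beta_{v,u}=\beta_{v,1},\qquad\alpha_{u,1}+\beta_{v,1}=0 .$$

These equations force $T=0$ on the array, so the generic system does too. Thus $T$ vanishes on the first $a$ rows of cells, and likewise on the first $a$ columns of cells.

The restriction of $T$ to the main block lies in $\mathsf F(\mathcal X^0)$, which has dimension less than $a^2$ by Lemma 3. Restrict this space to the cells of an $a\times a$ array, adding one cell at a time. Some cell fails to raise the dimension. An element that vanishes on the other cells of the array therefore vanishes on that cell too.

By (G2), this holds for every cell of every array formed by $a$ cell rows and $a$ cell columns. Choose the first $a-1$ cell rows and any other one, and do the same for columns. It follows that $T$ vanishes on the whole main block. It is then determined by one constant for each appended row or column, which proves the claim.

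**Step 3: The gain matrix has rank one.** Let $\phi$ map a tensor in $\mathsf V$ to the lines spanned by its pixels and the span of the bands of its image under $\mathscr P$. It is defined where the pixels are nonzero and these bands are independent. Define $\phi'$ in the same way for subimages on $I\times J$, using $Q$. Since $Q_1$ has $L$ rows with disjoint supports, (G1) shows that both maps are defined at generic points.

We will show that the fiber of $\phi$ through $\mathcal X$ consists of multiples of $\mathcal X$. By (G3), it suffices to treat a point $\mathcal W$ of the fiber that is itself generic in $\mathsf V$. Write

$$\mathcal W=T\odot\mathcal X,\qquad\mathscr P(\mathcal W)\times_3C=\mathscr P(\mathcal X),\tag{12}$$

where $T$ has no zero entry and $C$ is invertible.

Fixing only the span of the bands, rather than the bands themselves, enlarges the kernel of the differential by at most $L^2$. By Step 2 and (G3), the fiber of $\phi'$ through $\mathcal X_{I,J}$ has dimension at most $2e+L^2$. It contains $\mathcal W_{I,J}$. Hence $\Bbbk_2=\Bbbk(\mathcal X_{I,J},\mathcal W_{I,J})$ has transcendence degree at most $2e+L^2$ over $\Bbbk_1=\Bbbk(\mathcal X_{I,J})$.

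By (11), more than $2e+L^2$ rows lie outside $I$. By (G1), their coordinates in a basis of rows from $I$ are jointly algebraically independent over $\Bbbk_1$. For at least one such row $k$, the $K$ coordinates remain independent over $\Bbbk_2$. Otherwise each row would lower the transcendence degree by at least one, which is more than the extension allows.

Now consider the set

$$\Sigma=\{y\in\mathsf R(\mathcal X_{I,J}):\ g\odot y\in\mathsf R(\mathcal W_{I,J})\text{ for some }g\text{ with no zero entry}\}.$$

It is constructible and defined over $\Bbbk_2$. It contains $\mathcal X_{k,J}$, by (12) and (G1) for $\mathcal W$. By the choice of $k$, it contains a neighborhood of that row in $\mathsf R(\mathcal X_{I,J})$.

For any $i\ne k$ and small $\varepsilon\ne0$, there is therefore a $g$ with no zero entry such that

$$g\odot(\mathcal X_{k,J}+\varepsilon\mathcal X_{i,J})\in\mathsf R(\mathcal W_{I,J}).$$

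Pixel $j$ of this row lies in $\operatorname{span}(w_{kj},w_{ij})$. By Lemma 2 for $\mathcal W_{:,J}$, the row equals $\alpha\mathcal W_{k,J}+\beta\mathcal W_{i,J}$ for some scalars $\alpha,\beta$. Comparing pixels gives $g_j=\alpha t_{kj}$ and $\varepsilon g_j=\beta t_{ij}$. So $T$ has rank one on the columns $J$.

Rescale the rows and columns of $T$ to obtain $T'$ equal to one on those columns. The tensor $T'\odot\mathcal X$ lies in $\mathsf V$ and shares at least $K$ columns with $\mathcal X$. All its columns thus lie in the span of the columns of $\mathcal X$. By Lemma 2, each column of $T'$ is constant. We conclude that $t_{ij}=\alpha_i\beta_j$ on the entire image, for some vectors $\alpha,\beta$.

**Step 4: The gain matrix is constant.** At the HSI pixel $(u,v)$, equation (12) reads

$$\sum_{i,j}[P_1]_{ui}[P_2]_{vj}\,(\alpha_i\beta_jC-\mathrm{Id})\,x_{ij}=0.\tag{13}$$

Call $(u,v)$ *trivial* if $\alpha_i\beta_jC=\mathrm{Id}$ throughout its support. Put $n=3q+L$, and choose $n$ rows of each $P_k$ with pairwise disjoint supports. Since $K\ge nq$, the entries of $\mathcal X$ in the resulting $n^2$ equations are algebraically independent.

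The coefficients of these equations lie in a field of transcendence degree at most $2nq+L^2$ over $\Bbbk$. Each nontrivial pixel imposes a nonzero linear relation over this field on its own set of entries. There are thus at most $2nq+L^2$ nontrivial pixels, and at least $n^2-2nq-L^2\ge nq$ trivial ones.

Some chosen row therefore contains $q$ trivial pixels, in columns $v_1,\dots,v_q$. It follows that $C=\sigma\,\mathrm{Id}$ for a scalar $\sigma$, and that $\beta_j$ has one value $\beta_0$ on the supports of these columns. For an arbitrary HSI row $u$, (13) now gives

$$\sum_i[P_1]_{ui}(\alpha_i\beta_0\sigma-1)\sum_j[P_2]_{v_rj}\,x_{ij}=0,\qquad r=1,\dots,q .$$

At most $q$ indices $i$ occur. In the first band, the inner sums form a matrix with algebraically independent entries, so its rows are independent. Hence $\alpha_i=1/(\beta_0\sigma)$ on the support of row $u$. These supports cover all indices, so $\alpha$ is constant. By symmetry, so is $\beta$. This proves the assertion about the fiber of $\phi$.

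Finally, take any solution and write it as in (5). The tensor $T\odot\mathcal X=\mathcal X'\times_3C^{-1}$ lies in that fiber, so $T$ is constant. Then $\mathcal X'=\mathcal X\times_3C'$ for some $C'$. The bands of $\mathscr P(\mathcal X)$ are independent, so (5) gives $C'=\mathrm{Id}$ and $\mathcal Z'=\mathcal Z$. ∎

Theorems 1 and 3 locate the threshold to within $O(\sqrt{K\log K})$. It depends on the blur only through $d$. Since the converse holds with $A$ known, knowledge of the spectral response does not move the threshold at leading order.

## VI. Computational complexity

Besides four SVDs of matricizations and the final products, Algorithm 1 solves $M_2+1$ homogeneous linear systems. Step 2 costs $\mathcal O(L_mN_1M_1^2M_2)$ flops and can be run in parallel over the columns. Step 4 costs $\mathcal O(KN_2M_2^2)$ flops. Problem (9) is nonconvex, and we do not claim an efficient method for it throughout the range (10).

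## VII. Examples

For $M\times M$ images, the threshold is

$$\frac{K^\star}{M}=\min\left\{1,\ \frac{\sqrt{1+(L-2)(L-1+L/d^2)}-1}{L-2}\right\}.$$

Table I lists some values.

**Table I.** The threshold $K^\star/M$.

| | $d=2$ | $d=3$ | $d=4$ | $d=8$ |
|---|---|---|---|---|
| $L=3$ | 0.936 | 0.826 | 0.785 | 0.746 |
| $L=4$ | 1 | 0.904 | 0.869 | 0.835 |
| $L=5$ | 1 | 0.943 | 0.911 | 0.879 |
| $L=8$ | 1 | 0.992 | 0.964 | 0.936 |

The ratio always exceeds $\sqrt3-1\approx0.732$, and it equals one exactly when $L\ge d^2$. For comparison, the guarantees of [1] for additive changes do not exceed $K/M=1/2$.

Theorem 3 is asymptotic, whereas Theorem 2 applies at ordinary sizes. The CT-STAR experiments in [1] include an $80\times80$ image with $d=2$, $L_m=10$ and ranks $(30,30,8)$. Condition (7) then reads $80\ge79$ and $300\ge79$. For a blur as in Theorem 2, a generic noiseless scene of these ranks is thus recovered by linear algebra despite 6400 unknown gains.

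## VIII. Conclusions

We studied Tucker-based image fusion when the change between acquisitions consists of arbitrary pixel gains and an unknown spectral transformation. Although such a change can have full spatial rank, a generic scene remains recoverable almost up to the rank at which unknowns outnumber observations. At lower ranks, an algebraic algorithm recovers it under an exact condition.

The results concern noiseless data with equal spatial ranks and $3\le L\le L_m$. We did not compute the constant in (10), or settle the ranks in the window just below $K^\star$. Stability under noise and efficient recovery near the threshold also remain open.

## Appendix A. Proof of Lemma 1

The vectors $t$ with $t\odot\overline{\mathsf E}\subseteq\overline{\mathsf E}$ form a unital subalgebra of $\mathbb C^n$. Such a subalgebra consists of the vectors that are constant on the parts of a partition $\pi$. It contains the indicators of the parts, so $\overline{\mathsf E}=\bigoplus_{I\in\pi}\overline{\mathsf E}_I$. In particular, $\overline{\mathsf E}$ contains $\widehat{\mathsf E}:=\bigoplus_{I\in\pi}\mathsf E_I$.

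Outside a proper subvariety, $x$ has no zero pixel and the space $\{t:t\odot x\in\mathsf E\}$ has locally constant dimension as $x$ varies in $\mathsf E$. Given such a $t$ and any $y\in\mathsf E$, we can then extend $t$ to a smooth curve with $t(\varepsilon)\odot(x+\varepsilon y)\in\mathsf E$. Differentiating at zero gives $t\odot y\in\overline{\mathsf E}$. Thus

$$t\odot x\in\mathsf E\quad\Longrightarrow\quad t\odot\overline{\mathsf E}\subseteq\overline{\mathsf E}.$$

After excluding finitely many further proper subvarieties, the same implication holds for every projection $(\mathsf E_I,x_I)$.

Let $I\in\pi$ and $t\odot x_I\in\mathsf E_I$. Then $t$ preserves $\mathsf E_I+\Lambda(x_I)=\overline{\mathsf E}_I$. Its extension by zero preserves $\overline{\mathsf E}$, so $t$ is constant on $I$. Hence $\dim(\widehat{\mathsf E}\cap\Lambda(x))=|\pi|$. Taking dimensions in $\widehat{\mathsf E}+\Lambda(x)=\mathsf E+\Lambda(x)$ gives (6). ∎

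## Appendix B. Proof of Lemma 3

We use Rado's theorem [19] in the following form. For subspaces $\mathsf W_1,\dots,\mathsf W_n$ of a vector space, the largest rank of a selection $w_p\in\mathsf W_p$ is

$$\min_{I\subseteq\{1,\dots,n\}}\Big(n-|I|+\dim\sum_{p\in I}\mathsf W_p\Big).$$

Let $\mathsf N$ denote the space of tensors whose cell sums vanish. Let $f(m_1,m_2,K)$ be the generic value of $\dim\mathsf F(\mathcal X)$. It is the minimum of $\dim(\mathsf T_{\mathcal X}\cap\mathsf N\cap\Lambda(\mathcal X))$ over regular tensors with no zero pixel.

*1) Degeneration.* Split $m_k=m'_k+m''_k$ into multiples of $d$, and split $K=K'+K''$ with $1\le K'\le m'_k$ and $1\le K''\le m''_k$. Place jointly generic tensors $\mathcal X'\in\mathsf V(m'_1,m'_2,K')$ and $\mathcal X''\in\mathsf V(m''_1,m''_2,K'')$ on the spatial diagonal, with zeros elsewhere. This gives a regular point.

By (1), its tangent space is a direct sum over the four blocks. The diagonal summands are $\mathsf T_{\mathcal X'}$ and $\mathsf T_{\mathcal X''}$. The upper right summand, on $m'_1\times m''_2$ pixels, is

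$$\mathsf E=\{\mathcal X''\times_1F_1+\mathcal X'\times_2F_2+\mathcal H:\ \mathcal H\in\mathsf U'_1\otimes\mathsf U''_2\otimes\mathbb C^L\},$$

with $F_1,F_2$ arbitrary of the appropriate sizes. The lower left summand $\widetilde{\mathsf E}$ is analogous.

Take a curve in $\mathsf V(m_1,m_2,K)$ through this point whose velocity has generic components $\mathcal E\in\mathsf E$ and $\widetilde{\mathcal E}\in\widetilde{\mathsf E}$. Along the curve, the lines spanned by the pixels converge to those of $\mathcal X'$, $\mathcal X''$, $\mathcal E$ and $\widetilde{\mathcal E}$. The tangent spaces converge as well. The dimension of an intersection cannot drop in the limit, so

$$f(m_1,m_2,K)\le f(m'_1,m'_2,K')+f(m''_1,m''_2,K'')+\delta+\widetilde\delta,\tag{14}$$

where $\delta=\dim(\mathsf E\cap\mathsf N\cap\Lambda(\mathcal E))$ and $\widetilde\delta$ is defined likewise.

*2) An off-diagonal block.* Define

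$$\begin{aligned}\eta(m,\tilde m,k,\tilde k)={}&(L-2)k\tilde k+m\tilde k+\tilde mk-(L-1)m\tilde m\\&-L\min(k,m/d)\min(\tilde k,\tilde m/d).\end{aligned}$$

We claim that

$$\delta\le\max\{m'_1,\ m''_2,\ \eta(m'_1,m''_2,K',K'')\}.\tag{15}$$

Apply Lemma 1 to $(\mathsf E,\mathcal E)$. Permuting the rows or columns of the block gives another generic instance of the same construction. By (G2), the partition $\pi$ is invariant under all these permutations.

Suppose some part contains two pixels. If they share a row, then each row lies in a single part, and similarly if they share a column. If they share neither, then every pixel lies in a part that meets the first row. In all three cases $|\pi|\le\max(m'_1,m''_2)$, and (6) gives (15).

Otherwise $\pi$ consists of singletons. The space $\mathsf E$ projects onto $\mathbb C^L$ at every pixel, so Lemma 1 shows that $\mathsf E+\Lambda(\mathcal E)$ is the whole space. The map $(T,\mathcal E)\mapsto T\odot\mathcal E$ then has a surjective differential and is dominant. Consequently, $\delta$ equals the minimum of $\dim(\mathsf E_0\cap\Lambda(\mathcal D))$ over *all* tensors $\mathcal D$ with no zero pixel, where $\mathsf E_0=\mathsf E\cap\mathsf N$.

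Let $\mathsf W_p$ be the image modulo $\mathsf E_0$ of the tensors supported at pixel $p$. Rado's theorem gives

$$\delta=\max_I\Big(|I|-\dim\sum_{p\in I}\mathsf W_p\Big).$$

The function being maximized is supermodular, so the union of its maximizers is a maximizer. By (G2), this union is invariant under the row and column permutations that preserve the tiling by cells. These act transitively on the pixels, so the union is empty or is the whole block. Therefore

$$\delta=\max\{0,\ \dim\mathsf E_0-(L-1)m'_1m''_2\}.$$

Counting $F_1$ and $F_2$ modulo the terms $\mathcal H$ gives

$$\dim\mathsf E\le LK'K''+(m'_1-K')K''+(m''_2-K'')K'.$$

On the terms $\mathcal H$ alone, the cell sums have rank $L\min(K',m'_1/d)\min(K'',m''_2/d)$. Subtracting this rank bounds $\dim\mathsf E_0$ and proves (15).

*3) Recursion.* The hypotheses give $\eta(m_1,m_2,K,K)\le0$. Indeed, if $K\ge m_k/d$ for both $k$, this quantity equals $m_1m_2(\gamma(K/m_1,K/m_2)-\theta)$. Otherwise some $K/m_k<1/2$, and (4) applies.

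Use (14) with

$$m'_k=d\lfloor m_k/(2d)\rfloor,\qquad K'=\min(\lfloor K/2\rfloor,m'_1,m'_2).$$

Then $K'\le m'_k$ and $K''\le m''_k$, and every parameter is halved with error at most $d/2$. Repeat this on both diagonal blocks down to the depth $D$ at which $2d\le2^{-D}K<4d$. At depth $j$, every parameter is within $d$ of $2^{-j}$ times its initial value. In particular, all ranks stay positive.

The function $\eta$ is continuous, piecewise quadratic and homogeneous of degree two. Its value for a block at depth $j$ is therefore at most

$$4^{-j}\eta(m_1,m_2,K,K)+O(2^{-j}K)\le O(2^{-j}K),$$

with constants depending only on $L$ and $d$. By (15), the $2^j$ off-diagonal blocks at depth $j$ contribute $O(K)$ in total. There are $D=O(\log K)$ depths. The $2^D\le K$ final diagonal blocks have bounded size and contribute $O(K)$. Hence $f(m_1,m_2,K)=O(K\log K)$. ∎
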